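# A short proof of strong Fenchel-Lagrange duality for cone constrained and composed convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka proved that a finite-dimensional convex optimization problem with constraints $x\in X$, $g(x)\in -C$ is in strong duality with its Fenchel-Lagrange dual whenever $0\in\operatorname{ri}(g(X)+C)$. Their proof combines a Lagrange duality theorem of Frenk and Kassay with Fenchel's duality theorem. We prove the same statement by separating one convex set from the origin. The separation lemma is proved in the text, and neither a duality theorem nor the calculus of relative interiors is used. Strong duality for composed convex problems and the formula for the conjugate of a composition follow, under the relative interior conditions of the same authors.

**Keywords.** Fenchel-Lagrange duality, proper separation, cone constraint qualifications, composed convex functions

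**AMS subject classification (2020).** 49N15, 90C25, 90C46

## 1 Introduction

The Fenchel-Lagrange dual of a constrained convex problem, introduced by Wanka and Boţ [11], has two variables. One is a multiplier for the constraint, while the other decouples the objective function from the constraint function. The main theorem of Boţ, Grad and Wanka [3, Theorem 1] states that, in finite dimensions, the condition $0\in\operatorname{ri}(g(X)+C)$ closes the duality gap and gives a dual solution when the optimal value is finite. The functions need not be lower semicontinuous, and the sets $X$ and $C$ may have empty interiors.

In [3] the two dual variables are found one after the other. The first comes from the Lagrange duality theorem of Frenk and Kassay [7] and the second from Fenchel's duality theorem [9, Theorem 31.1]. Another established route is the general theory of perturbation functions (see [2], [4], [6] and [12]). For composed functions, Burke, Hoheisel and Nguyen [5] gave a simplified treatment based on the formula for the conjugate of a sum [9, Theorem 16.4] and on a description of the relative interior of a cone epigraph. Vielma [10] uses perturbation duality, followed by the same sum formula. All these arguments rest on a duality theorem established beforehand.

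Here both dual variables are read off from a single separating hyperplane. The only issue is to show that this hyperplane is not vertical, and two substitutions settle it. We work with two copies $x,z$ of the primal variable. Setting $x=z$ lets the constraint qualification eliminate the constraint term, and exchanging $x$ and $z$ eliminates the remaining term.

The ingredients are classical. Doubling the variable underlies the perturbation in [11] and is a standard way to derive Fenchel duality from Lagrange duality (see [1]). Separating and then excluding a vertical hyperplane is the usual pattern under Slater-type conditions. Our contribution is the direct passage from the constraint qualification of [3] to both dual variables by means of the two substitutions. The duality statements themselves are those of [3].

Section 2 contains the complete proof of the main theorem, which consists of observation (1), Lemma 1 and the proof of Theorem 1. Sections 3 and 4 apply it to composed problems and to the conjugate of a composition. Section 5 concludes.

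## 2 The problem with cone constraints

### 2.1 Preliminaries

Vectors are columns and $\|\cdot\|$ is the Euclidean norm. All cones below are convex and contain the origin. This covers the non-empty closed convex cones considered in [3]. The dual cone of $C$ is $C^*=\{q: q^Tc\ge 0\ \forall c\in C\}$. The conjugate of $f:X\to\mathbb R$ relative to $X\subseteq\mathbb R^n$ is

$$f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\},\qquad p\in\mathbb R^n.$$

The optimal value of a problem $(P)$ is written $v(P)$.

**Definition 1.** For a convex set $X$ and a cone $C\subseteq\mathbb R^m$, a function $g:X\to\mathbb R^m$ is *$C$-convex* if

$$tg(x)+(1-t)g(z)-g(tx+(1-t)z)\in C\qquad\forall x,z\in X\ \ \forall t\in[0,1].$$

**Definition 2.** For a cone $K\subseteq\mathbb R^k$, a function $f$ defined on $D\subseteq\mathbb R^k$ is *$K$-increasing* if $f(y)\le f(y')$ whenever $y,y'\in D$ and $y'-y\in K$.

The relative interior $\operatorname{ri}(S)$ is the interior of $S$ in its affine hull. If $0\in\operatorname{ri}(S)$ and $s\in S$, then $-\varepsilon s\in S$ for small $\varepsilon>0$. Hence, when $0\in\operatorname{ri}(S)$,

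$$q^Ts\ge0\ \ \forall s\in S\quad\Longrightarrow\quad q^Ts=0\ \ \forall s\in S. \tag{1}$$

Our only other tool is a basic case of proper separation (cf. [9, Theorem 11.3]). We include the classical compactness proof (cf. [8, Chapter 3]), carried out in the linear span of the set.

**Lemma 1.** *Let $M\subseteq\mathbb R^N$ be non-empty and convex, with $0\notin M$. Then there is an $a\in\mathbb R^N$ such that $a^Tw\ge0$ for all $w\in M$, with strict inequality for at least one $w\in M$.*

**Proof.** For $w\in M$ consider the compact set

$$U_w=\{a\in\operatorname{span}(M):\|a\|=1,\ a^Tw\ge0\}.$$

Given $w_1,\dots,w_l\in M$, let $b$ be a point of least norm in their convex hull. Then $b\in M$, so $b\ne0$. The function $t\mapsto\|b+t(w_i-b)\|^2$ attains its minimum over $[0,1]$ at $0$, which gives $b^Tw_i\ge\|b\|^2$. Thus $b/\|b\|\in U_{w_1}\cap\dots\cap U_{w_l}$. By compactness, all the sets $U_w$ have a common point $a$. As a non-zero vector of $\operatorname{span}(M)$, it is not orthogonal to all of $M$. □

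### 2.2 Strong duality by a single separation

Let $X\subseteq\mathbb R^n$ be non-empty and convex, $C\subseteq\mathbb R^m$ a cone, $f:X\to\mathbb R$ convex and $g:X\to\mathbb R^m$ $C$-convex. The primal problem and its Fenchel-Lagrange dual are

$$(P)\qquad \inf_{\substack{x\in X,\\ g(x)\in-C}}f(x)$$

and

$$(D)\qquad \sup_{p\in\mathbb R^n,\ q\in C^*}\big\{-f_X^*(p)-(q^Tg)_X^*(-p)\big\}.$$

The constraint qualification, taken from [3] and [7], is

$$(CQ)\qquad 0\in\operatorname{ri}\big(g(X)+C\big).$$

**Theorem 1** ([3, Theorem 1]). *If $(CQ)$ holds, then $v(P)=v(D)$. If moreover $v(P)>-\infty$, then $(D)$ has an optimal solution.*

**Proof.** By the definition of the conjugates, the objective function of $(D)$ is

$$d(p,q)=\inf_{x,z\in X}\big\{f(x)+p^T(z-x)+q^Tg(z)\big\}. \tag{2}$$

By $(CQ)$ the problem $(P)$ has a feasible point, so $v:=v(P)<+\infty$. Restricting (2) to feasible points $x=z$ gives $v(D)\le v$. We may therefore assume that $v$ is finite, and it suffices to find $p\in\mathbb R^n$ and $q\in C^*$ with $d(p,q)\ge v$.

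The non-empty set

$$M=\big\{\big(z-x,\ g(z)+c,\ f(x)-v+r\big):\ x,z\in X,\ c\in C,\ r>0\big\}$$

is convex, because in a convex combination the convexity defects of $g$ and $f$ are absorbed into $c$ and $r$. It does not contain $0$, since otherwise some $x=z$ would be feasible with $f(x)<v$. Lemma 1 gives $(p,q,\lambda)$ such that

$$p^T(z-x)+q^T\big(g(z)+c\big)+\lambda\big(f(x)-v+r\big)\ge0 \tag{3}$$

for all $x,z\in X$, $c\in C$ and $r>0$, and the left-hand side is not identically zero. Letting $r\to+\infty$ shows that $\lambda\ge0$. Replacing $c$ by $tc$ and letting $t\to+\infty$ shows that $q\in C^*$.

Suppose that $\lambda=0$. *Setting $x=z$* in (3) gives $q^Ts\ge0$ for all $s\in g(X)+C$. By $(CQ)$ and (1), the second term of (3) then vanishes for all $z$ and $c$. What remains is $p^T(z-x)\ge0$ for all $x,z\in X$, and *exchanging $x$ and $z$* shows that this term vanishes too. So the left-hand side of (3) is identically zero, a contradiction.

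Hence $\lambda>0$, and after rescaling $\lambda=1$. Taking $c=0$ and letting $r\downarrow0$ in (3), we obtain $d(p,q)\ge v$ from (2). □

*Remark 1.* The proof in [3] quotes two strong duality theorems, each with a separation argument of its own. It also needs $\operatorname{ri}(X)\ne\emptyset$ in order to apply the second one. The proof above replaces all of this, including the proofs of the quoted theorems. If one puts $z=x$ throughout and deletes the first component of $M$, it becomes a proof of Lagrange duality alone. The whole Fenchel step has thus been reduced to the exchange of $x$ and $z$.

*Remark 2.* Up to a translation and the choice of signs, $M$ is the strict epigraph of the value function of the Fenchel-Lagrange perturbation. The perturbation approach is therefore the closest to ours. To apply its general duality theorem [12, Theorem 2.7.1(viii)], one must first deduce from $(CQ)$ that

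$$0\in\operatorname{ri}\{(z-x,\ g(z)+c):x,z\in X,\ c\in C\}.$$

That theorem in turn relies on the properness and subdifferentiability of a convex function which is finite at a relative interior point of its domain. None of these steps occurs above, where relative interiors enter only through (1). The strict inequality in Lemma 1 also makes a separate treatment of lower-dimensional $X$ or $C$ unnecessary.

### 2.3 The pointwise condition and the Lagrange dual

For the applications it is convenient to use the condition

$$(CQ')\qquad \exists x'\in\operatorname{ri}(X):\ g(x')\in-\operatorname{ri}(C).$$

It is equivalent to $(CQ)$ by [3, Theorem 3]. We do not need that result, since the preceding proof applies to $(CQ')$ as well.

**Theorem 2.** *The conclusions of Theorem 1 hold under $(CQ')$.*

**Proof.** The proof of Theorem 1 used $(CQ)$ only to obtain a feasible point and the implication (1) for $S=g(X)+C$. The point $x'$ is feasible, so it remains to check the implication.

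Let $q^Ts\ge0$ for all $s\in g(X)+C$. Since $0\in\operatorname{ri}(g(x')+C)$, applying (1) to this smaller set gives $q^T(g(x')+c)=0$ for all $c\in C$. As $0\in C$, it follows that $q^Tg(x')=0$ and $q^Tc=0$ for all $c\in C$.

Now let $x\in X$. Because $x'\in\operatorname{ri}(X)$, we can write $x'=tx+(1-t)z$ with $z\in X$ and $t\in(0,1)$. The $C$-convexity of $g$ then yields

$$t\,q^Tg(x)+(1-t)\,q^Tg(z)=q^Tg(x')=0.$$

Both summands are non-negative, so $q^Tg(x)=0$. Thus $q^Ts=0$ for all $s\in g(X)+C$. □

The Lagrange dual of $(P)$ is

$$(D^L)\qquad \sup_{q\in C^*}\ \inf_{x\in X}\{f(x)+q^Tg(x)\}.$$

The convex case of the theorem of Frenk and Kassay, which is the starting point in [3], is now a consequence.

**Corollary 1.** *Under $(CQ)$ or $(CQ')$ one has $v(P)=v(D^L)$, and $(D^L)$ has an optimal solution if $v(P)>-\infty$.*

**Proof.** Restricting (2) to $x=z$ gives

$$d(p,q)\le\inf_{x\in X}\{f(x)+q^Tg(x)\}\le v(P)$$

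for all $p\in\mathbb R^n$ and $q\in C^*$. Apply Theorem 1 or Theorem 2. □

## 3 The problem with a composed objective function

Keep $X$, $C$ and $g$ as above. Let $K\subseteq\mathbb R^k$ be a cone and $D\subseteq\mathbb R^k$ a convex set. Let $f:D\to\mathbb R$ be convex and $K$-increasing, and let $F:X\to\mathbb R^k$ be $K$-convex with $F(X)\subseteq D$. The composed problem, its dual and the constraint qualification of [3] are

$$(P_c)\qquad \inf_{\substack{x\in X,\\ g(x)\in-C}}f(F(x)),$$

$$(D_c)\qquad \sup_{\substack{u\in\mathbb R^n,\\ \alpha\in C^*,\ \beta\in K^*}}\big\{-f_D^*(\beta)-(\beta^TF)_X^*(u)-(\alpha^Tg)_X^*(-u)\big\},$$

$$(CQ_c)\qquad \exists x'\in\operatorname{ri}(X):\quad g(x')\in-\operatorname{ri}(C),\quad F(x')\in\operatorname{ri}(D)-\operatorname{ri}(K).$$

Doubling the variable produces $(D_c)$ directly, so the sum formula for conjugates used in [3] is not required.

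**Theorem 3** ([3, Theorem 5]). *If $(CQ_c)$ holds, then $v(P_c)=v(D_c)$. If moreover $v(P_c)>-\infty$, then $(D_c)$ has an optimal solution.*

**Proof.** Consider the problem of minimizing $f(y)$ over $(x,z,y)\in X\times X\times D$ subject to

$$G(x,z,y):=\big(z-x,\ g(z),\ F(x)-y\big)\in-Q,\qquad Q:=\{0\}^n\times C\times K.$$

The function $G$ is $Q$-convex. For every feasible triple, $x=z$ is feasible to $(P_c)$ and $f(y)\ge f(F(x))$. Conversely, every $x$ feasible to $(P_c)$ gives the feasible triple $(x,x,F(x))$. So this problem has the optimal value $v(P_c)$.

Its Lagrange dual is $(D_c)$, because $Q^*=\mathbb R^n\times C^*\times K^*$ and

$$\begin{aligned}
&\inf_{x,z\in X,\ y\in D}\big\{f(y)+u^T(z-x)+\alpha^Tg(z)+\beta^T(F(x)-y)\big\}\\
&\qquad=-f_D^*(\beta)-(\beta^TF)_X^*(u)-(\alpha^Tg)_X^*(-u).
\end{aligned}$$

By $(CQ_c)$ there is a $y'\in\operatorname{ri}(D)$ with $F(x')-y'\in-\operatorname{ri}(K)$. Relative interiors of Cartesian products are taken factor by factor, so $(x',x',y')$ satisfies $(CQ')$ for this problem. Corollary 1 gives the assertion. □

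## 4 The conjugate of a composition

Let $K\subseteq\mathbb R^k$ be a cone, and let $f:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be convex and $K$-increasing on $\mathbb R^k$. Let $E\subseteq\mathbb R^n$ be convex and $F:E\to\mathbb R^k$ be $K$-convex. Put

$$D=\{y:f(y)<+\infty\},\qquad X=\{x\in E:F(x)\in D\},\qquad f^*=f_D^*.$$

The assumptions make $f\circ F$ convex, so $X$ is convex. As in [3], consider the condition

$$(CQ_a)\qquad \exists x'\in\operatorname{ri}(X):\ F(x')\in\operatorname{ri}(D)-\operatorname{ri}(K).$$

**Theorem 4** ([3, formula (4)]). *If $(CQ_a)$ holds, then for every $p\in\mathbb R^n$*

$$(f\circ F)_E^*(p)=\inf_{\beta\in K^*}\big\{f^*(\beta)+(\beta^TF)_X^*(p)\big\},$$

*and the infimum is attained when it is finite.*

**Proof.** Minimize $f(y)-p^Tx$ over $(x,y)\in X\times D$ subject to $F(x)-y\in-K$. Since $f$ is $K$-increasing, the optimal value is $-(f\circ F)_E^*(p)$. For this convex problem $(CQ')$ is exactly $(CQ_a)$, and the Lagrange dual objective at $\beta\in K^*$ is

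$$\inf_{x\in X,\ y\in D}\big\{f(y)-p^Tx+\beta^T(F(x)-y)\big\}=-f^*(\beta)-(\beta^TF)_X^*(p).$$

Apply Corollary 1 and change signs. □

## 5 Conclusions

For finite-dimensional convex problems satisfying $0\in\operatorname{ri}(g(X)+C)$, strong Fenchel-Lagrange duality follows from one proper separation. A vertical hyperplane is excluded by first identifying and then exchanging two copies of the primal variable. The argument uses only compactness and the definitions. Lagrange duality, duality for composed problems and the formula for the conjugate of a composition then follow under the corresponding conditions of [3], with no further separation.
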